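# Stochastic Population Update Has a Sharp Threshold in the Number of Competing Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-objective evolutionary algorithms (MOEAs) usually decide which solution to discard by comparing the whole population. The stochastic population update of Bian, Zhou, Li and Qian compares only a random subset, which makes a generation cheaper and helps the search cross dominated regions. We ask how small this subset can be. The existing archive-free guarantees for SMS-EMOA require more than $M$ competing solutions, where $M$ is the largest number of pairwise incomparable solutions. We prove that, with a moderately larger population, $(1+\varepsilon)\sqrt{M\ln M}$ competitors suffice to preserve progress on any problem with any number of objectives. On OneJumpZeroJump with $n$ bits and constant gap size, we show that this number is sharp, including its leading constant. With $(1+\varepsilon)\sqrt{n\ln n}$ competitors the Pareto front is found in expected polynomial time, whereas with at most $(1-\varepsilon)\sqrt{n\ln n}$ the running time is superpolynomial. For gap sizes $k=\omega(\log n)$, a subset just above the threshold also improves the best known archive-free bound for this algorithm by a factor of $(2-o(1))^k$.

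## 1 Introduction

A problem with conflicting objectives usually has many optimal trade-offs, which form its Pareto front. Multi-objective evolutionary algorithms (MOEAs) search for them simultaneously by evolving a population. In each generation, a population update decides which solutions to discard. For example, SMS-EMOA [1] generates one offspring, ranks it together with the $\mu$ current solutions by non-dominated sorting and hypervolume contribution, and removes the worst.

Bian, Zhou, Li and Qian [2] proposed to rank only a random subset of these $\mu+1$ solutions. They proved that this *stochastic population update* can bring an exponential acceleration, and observed that it also reduces the CPU time per generation. We call the size $s$ of the subset the *competition size*. They set $s=\lfloor(\mu+1)/2\rfloor$ and remarked that other values are possible.

Both benefits suggest making $s$ small. What prevents this in the existing proofs is a pigeonhole argument. If at most $M$ solutions can be pairwise incomparable, then among $M+1$ competitors one is redundant, so nothing valuable is removed. With $s\le M$, the algorithm can delete its only copy of a Pareto optimal solution. How many solutions really have to compete?

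In this paper, we show that the answer is about $\sqrt{M\ln M}$. Above this value, progress is preserved on every problem (Theorem 1). Table 1 summarizes the results for OneJumpZeroJump with gap size $k$. For constant $k$ and every polynomial $\mu\ge n\ln^{11}n$, the running time changes from superpolynomial to polynomial at $s=(1\pm o(1))\sqrt{n\ln n}$.

**Table 1.** Expected number of generations of SMS-EMOA with stochastic population update on OneJumpZeroJump. Here $j\in[1..k]$ is arbitrary, $\varepsilon>0$ is a constant, and $\mu=poly(n)$ in the last two rows.

| Competition size | Conditions | Bound |
|---|---|---|
| $s=\lfloor(\mu+1)/2\rfloor\ge n-2k+4$ | $n-2k=\Omega(n)$ | $O(\mu n^k(2e\mu)^{j-1}/j^{k-1})$ [4] |
| $(1+\varepsilon)\sqrt{n\ln n}\le s\le(\mu+1)/2$ | $\mu\ge Cn(k\ln n)^2$ | $O(\mu n^k(64s)^{j-1}/j^{k-1})$ [Thm 2] |
| $2\le s\le(1-\varepsilon)\sqrt{n\ln n}$ | $k=O(1)$, $\mu\ge n\ln^{11}n$ | $\exp(\min\{\mu/n,n\}^{\Omega(1)})$ [Thm 3] |

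The location of the threshold has a simple explanation. In $\mu$ generations, a solution reproduces about once and competes about $s$ times. By the birthday paradox, a competition lacks a redundant solution with probability at most about $e^{-s^2/(2M)}$. A rare non-dominated solution therefore multiplies faster than it is removed if $se^{-s^2/(2M)}$ is small, which happens above $\sqrt{M\ln M}$. The converse is harder, because the removal probabilities depend on how the population is distributed, and this distribution keeps changing.

Several works have followed [2]. Zheng and Doerr [3] treated many objectives and proved a general survival guarantee for $s=\lfloor(\mu+1)/2\rfloor\ge M+1$. The closest work is that of Ren, Liang, Li and Qian [4], who allowed a general fraction of the population to compete. Without an archive they require $s\ge n-2k+4$ on OneJumpZeroJump, and they use an unbounded archive and crossover to lift this requirement. Opris [5] analyzed the update in NSGA-III, and Li, Zheng and Doerr [6] proposed aging as an alternative. Both reserve enough room to protect all non-dominated objective vectors with certainty. Removal from small random subsets has also been used in evolutionary diversity optimization [7]. In single-objective optimization, thresholds in the selection pressure are well known [8, 9]. We are not aware of an earlier archive-free analysis of stochastic population update with $s\le M$.

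Section 2 gives the preliminaries. Sections 3 and 4 analyze the algorithm above and below the threshold, respectively, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Multi-objective Optimization

We maximize $f=(f_1,\dots,f_m)$ over $\{0,1\}^n$, $n\ge2$. A solution $x$ *weakly dominates* $y$ if $f_i(x)\ge f_i(y)$ for all $i$, and *dominates* $y$ if also $f(x)\ne f(y)$. Two solutions are *incomparable* if neither weakly dominates the other. The *width* of a problem is the largest number of pairwise incomparable solutions.

Solutions dominated by no other are *Pareto optimal*, and their objective vectors form the *Pareto front*. The *running time* is the number of generations until the population covers the Pareto front.

### 2.2 SMS-EMOA with Stochastic Population Update

The hypervolume of a set of solutions is the volume of the union of the boxes $[\mathbf r,f(x)]$, where the reference point $\mathbf r$ lies strictly below all objective vectors. The *contribution* of a member is the hypervolume lost by deleting it. Algorithm 1 is the algorithm of [2] with a general competition size $2\le s\le\mu+1$.

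**Algorithm 1.** Draw $\mu$ solutions independently and uniformly to form $P_0$. For $t=0,1,\dots$:

1. Choose a parent from $P_t$ uniformly. Generate an offspring by flipping each bit independently with probability $1/n$, and let $Q_t$ be $P_t$ together with the offspring.
2. Choose $s$ *competitors* from $Q_t$ uniformly without replacement.
3. Partition the competitors into fronts by non-dominated sorting. In the last front, choose a member of least contribution to that front, breaking ties uniformly.
4. Remove it from $Q_t$ to obtain $P_{t+1}$.

Populations are multisets whose members are distinguishable. For a member of $P_i$ or $Q_i$ with $i\ge t$, its *ancestor in $P_t$* is the member itself if it belongs to $P_t$, and the ancestor of its parent otherwise. The *family* of $x\in P_t$ consists of the solutions with ancestor $x$.

### 2.3 OneJumpZeroJump Problem

**Definition 1** ([10]). For $2\le k<n/2$, let $f_1(x)=k+|x|_1$ if $|x|_1\le n-k$ or $x=1^n$, and $f_1(x)=n-|x|_1$ otherwise. OneJumpZeroJump maximizes $f_1(x)$ and $f_2(x)=f_1(\bar x)$, where $\bar x$ is the complement of $x$.

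A solution is *inner* if $k\le|x|_1\le n-k$. The Pareto optimal solutions are the inner ones, $0^n$ and $1^n$. All others are *gap solutions*. Every inner solution dominates every gap solution, and $1^n$ dominates the gap solutions with fewer than $k$ ones.

As in [2, 6], we use $\mathbf r=(-1,-1)$. The *position* of $x$ is $|x|_1+k+1$, and we put $R=n+2k+2$. A competitor is a *duplicate* if another competitor has the same position. The following rules are immediate from the definitions.

**Lemma 1.** *(i) If both an inner and a gap solution compete, then a gap solution is removed.*

*(ii) If no gap solution competes, there is a single front, in which duplicates have contribution $0$. Any other competitor has contribution $\delta^-\delta^+$, where $\delta^-$ and $\delta^+$ are the distances from its position to the nearest smaller and larger element among $0$, $R$ and the positions of the competitors.*

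### 2.4 Auxiliary Lemmas

**Lemma 2.** *Consider a problem of width at most $M$.*

*(i) Unless the competitors are pairwise incomparable, the removed solution is weakly dominated by another competitor.*

*(ii) If $q$ solutions are drawn without replacement from a multiset of size $\nu\ge M$, they are pairwise incomparable with probability at most $\exp(-\binom q2(1/M-1/\nu))$.*

**Proof.** (i) If there are several fronts, the removed solution is dominated. Otherwise two competitors have the same objective vector, so the least contribution is $0$. Within a front, only solutions that share their objective vector have contribution $0$.

(ii) By Dilworth's theorem [11], the multiset splits into $M$ possibly empty chains under weak domination. The draws must come from different chains, which is impossible for $q>M$. By Maclaurin's inequality, there are at most $\binom Mq(\nu/M)^q$ such subsets. Dividing by $\binom\nu q$ gives
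$$\prod_{i<q}\frac{1-i/M}{1-i/\nu}\le\prod_{i<q}\big(1-i(1/M-1/\nu)\big),$$
which implies the claim. □

Let $K(b,a)$ be the probability that mutation takes position $b$ to position $a$.

**Lemma 3.** *For $n\ge3$ and every $a$, we have $\sum_bK(b,a)\le\chi:=n/(n-2)$.*

**Proof.** Let $p=1/n$, $A=p+(1-p)z$ and $B=1-p+pz$. For a parent with $i$ ones, the number of ones of the offspring has generating function $A^iB^{n-i}$. Now
$$\sum_{i=0}^nA^iB^{n-i}=\frac{B^{n+1}-A^{n+1}}{(1-2p)(1-z)}.$$
Each coefficient on the right is a difference of two probabilities divided by $1-2p$. □

**Lemma 4.** *Let $X_1,\dots,X_q\in[0,1]$ be adapted to a filtration, with conditional expectations $p_1,\dots,p_q$ given the past. For $\eta\in(0,1]$ and $\lambda>0$, we have $|\sum(X_i-p_i)|\le\eta\sum p_i+\lambda/\eta$ with probability at least $1-2e^{-\lambda}$.*

**Proof.** The conditional expectation of $e^{\pm\eta X_i}$ is at most $\exp((\pm\eta+\eta^2)p_i)$. Hence $\exp(\pm\eta\sum(X_i-p_i)-\eta^2\sum p_i)$ has expectation at most $1$, and Markov's inequality applies. □

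We write $H(i)=1+1/2+\dots+1/i$, with $H(0)=0$.

## 3 Running Time Analysis above the Threshold

We first prove a survival guarantee for arbitrary problems, and then derive a running time bound for OneJumpZeroJump.

### 3.1 Analysis of SMS-EMOA Solving General Problems

The idea behind Theorem 1 is that the number of solutions weakly dominating a given one tends to grow while it is small.

**Theorem 1.** *For every $\varepsilon>0$ there are constants $C,\gamma>0$ with the following property. Consider a problem of width at most $M$, where $M\ge C$, and let $\mu\ge CM$ and $s\ge(1+\varepsilon)\sqrt{M\ln M}$. If $x\in P_t$, then for every $T$, with probability at least $3/4-Te^{-\gamma\sqrt{\mu/M}}$, each of $P_t,\dots,P_{t+T}$ contains a solution that weakly dominates $x$.*

We prove it through a slightly more detailed lemma. Let $Z$ be the number of members of the population that weakly dominate $x$.

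**Lemma 5.** *Under these conditions, there is an integer $N^*\ge1$ such that:*

*(i) Starting from $Z\ge1$, the event $Z\ge N^*$ occurs before $Z=0$ with probability at least $3/4$. One of the two occurs within $O(\mu\ln\mu)$ expected generations.*

*(ii) Starting from $Z\ge N^*$, the probability of reaching $Z=0$ within $T$ generations is at most $Te^{-\gamma\sqrt{\mu/M}}$.*

**Proof.** If $s^4\ge\mu M$, take $N^*=1$. By Lemma 2, a generation removes the last solution weakly dominating $x$ with probability at most $e^{-s^2/(8M)}\le e^{-\sqrt{\mu/M}/8}$.

Otherwise take $N^*=\lfloor\sqrt{\mu/M}/64\rfloor$, so that $s^2N^*/\mu\le1/64$. Put $p=\exp(-\binom{s-1}2(1/M-1/\mu))$. For sufficiently large $C$, we have $N^*\ge2$ and $sp\le1/64$.

Let $1\le Z\le N^*$. By Lemma 2(i), one of the $Z$ solutions can be removed only if a second one competes, or if the other $s-1$ competitors are pairwise incomparable. Thus $Z$ decreases with probability at most
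$$\frac{Zs}\mu\Big(\frac{sZ}\mu+p\Big)\le\frac Z{32\mu}.$$
It increases if one of these solutions is copied unchanged and none of the resulting $Z+1$ competes. This has probability at least
$$\frac Z{4\mu}\Big(1-\frac{(Z+1)s}\mu\Big)\ge\frac Z{8\mu}.$$

Consequently, $4^{-Z}$ is a supermartingale in this range, and $0$ is reached before $N^*$ with probability at most $4^{-Z}$. Moreover, $H(Z)$ has drift at least $1/(16\mu)-1/(32\mu)$, so the expected time to reach $0$ or $N^*$ is at most $32\mu H(N^*)$. This proves (i).

In $T$ generations, $Z$ drops to $N^*-1$ at most $T$ times. Each drop leads to $0$ before $N^*$ with probability at most $4^{1-N^*}$, which proves (ii). □

**Proof of Theorem 1.** Apply Lemma 5(i), and then Lemma 5(ii) from the first time that $Z\ge N^*$. □

Lemma 2 also has a consequence for the original choice $s=\lfloor(\mu+1)/2\rfloor$. For $\mu\ge\max\{M,5\}$, a generation removes a solution that no survivor weakly dominates with probability at most $e^{-(\mu+1-M)/16}$. Hence $\mu=M+O(\log T)$ avoids any such loss for $T$ generations with probability $1-1/T$. The deterministic guarantee in [3] uses $\mu\ge2M+1$.

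### 3.2 Analysis of SMS-EMOA Solving OneJumpZeroJump

We cross the gap in $j$ mutations, following the stepping-stone argument of [2–4]. The additional observation is that even the worst solution lives for about $\mu/s$ generations. Each step therefore costs a factor $O(s)$ rather than $O(\mu)$.

**Theorem 2.** *For every constant $\varepsilon>0$ there is a constant $C$ such that the following holds on OneJumpZeroJump. If $Cn(k\ln n)^2\le\mu=poly(n)$ and $(1+\varepsilon)\sqrt{n\ln n}\le s\le(\mu+1)/2$, then the expected running time from any initial population is $O(B)$, where*
$$B=\mu n^k\min_{1\le j\le k}\frac{(64s)^{j-1}}{j^{k-1}}.$$

**Proof.** There are at most $n+1$ objective vectors, so Lemma 5 applies with $M=n+1$ and $\varepsilon/2$. Call a vector on the Pareto front *secured* once $N^*$ members of the population have it. A *failure* occurs if a secured vector later disappears. Note that $\mu n^k\ge B\ge\mu n(n/k)^{k-1}=\Omega(\mu n^2)$.

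Fix a member of the population. A *stage* succeeds if, within $\lceil\mu/(4s)\rceil\le\mu/s$ generations, this member is chosen as a parent before it competes, and the offspring does not compete in the generation of its birth. Irrespective of the mutation outcomes, this has probability at least
$$\sum_{0\le i<\lceil\mu/(4s)\rceil}\Big(1-\frac{2is}\mu\Big)\frac1{2\mu}\ge\frac1{16s}.$$

A *trial* consists of $j$ stages, each following the offspring of the previous one. Consider a target at Hamming distance at most $k$ from the starting member. The $j$ mutations flip each differing bit exactly once, and no other bit, with probability at least $(j/n)^k4^{-j}$. Thus a trial takes at most $j\mu/s$ generations and puts the target into the population with probability at least $(64s)^{-j}(j/n)^k$. With the best $j$ and Lemma 5(i), a Pareto optimal target is secured in $O(B)$ expected generations, as long as a suitable starting member exists.

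Every solution is within distance $k$ of an inner one, so some inner vector is secured in $O(B)$ expected generations. From a secured inner vector with $i$ zeros, its inner neighbour with $i-1$ zeros enters the population with probability at least $i/(2e\mu n)$ per generation, and symmetrically for ones. Securing all inner vectors therefore takes $O(\mu n\ln n+n\mu\ln\mu)=O(B)$ more expected generations. Another $O(B)$ suffice for $0^n$ and $1^n$.

Hence the expected time until coverage or failure is at most some $T_0=O(B)$. By Lemma 5(ii), a failure occurs within $4T_0$ generations with probability at most $4(n+1)T_0e^{-\gamma\sqrt{\mu/(n+1)}}$, which is $o(1)$ for large $C$. By Markov's inequality, the front is covered within $4T_0$ generations with probability at least $1/2$, from any population. The theorem follows by repeating such periods. □

For $s=\Theta(\sqrt{n\ln n})$ and $j=\lceil k/\ln(64s)\rceil$, Theorem 2 gives the bound $poly(n)\cdot((1/2+o(1))\,en\ln n/k)^k$. The archive-free bound in [4] has at least $1-o(1)$ in place of $1/2+o(1)$. The improvement is thus a factor of $(2-o(1))^k$ for $k=\omega(\log n)$. Better bounds for large $k$ are known with an archive [4] or with aging [6].

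## 4 Running Time Analysis below the Threshold

The proof of Theorem 3 compares two removal rates, both measured per $\mu$ generations.

- A line of descent can remain near $0^n$ only if its removal rate is at most about $1/e$, because nearly every mutation that changes it leads away from $0^n$.
- A family that survives for a long time must have a removal rate of at least about $1/2$, because it would otherwise outgrow the population.

Below the threshold, solutions near $0^n$ are removed at least about as fast as typical members of certain inner families. As $1/e<1/2$, they cannot all survive.

The use of families goes back to Witt [12], the exponential weights follow the negative drift methods of [8, 9], and averaging logarithmic growth rates over time is a classical device in population ecology [13].

**Theorem 3.** *Let $k\ge2$ and $\varepsilon\in(0,1/20]$ be constants, $n\ln^{11}n\le\mu=poly(n)$, and $2\le s\le(1-\varepsilon)\sqrt{n\ln n}$. Put*
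$$\lambda=\big\lfloor\min\{(\mu/n)^{1/5},\,n^{\varepsilon/1000}\}\big\rfloor.$$
*For sufficiently large $n$, any initial population and any $t\ge\lambda^4\mu$, the population $P_t$ covers the Pareto front of OneJumpZeroJump with probability at most $e^{-\lambda/2}$. With random initialization, the running time exceeds $e^{\lambda/4}$ with probability $1-o(1)$.*

Throughout this section, $n$ is large. We will often use $\lambda\ge\ln^2n$ and $s^2/\mu\le(\ln n)/\lambda^5$. Define
$$L=\lambda^5,\qquad T=\lambda^4\mu,\qquad t_0=2\lambda\mu,\qquad t_i=T-(5-i)\lambda^3\mu\quad(1\le i\le4).$$
For a position or a set of positions $A$, let $N_t(A)$ count the members of $P_t$ in $A$. Let $\rho_t(A)$ be the number of members of $Q_t$ in $A$, divided by $\mu$.

The *hazard* of $y\in Q_t$ is
$$d_t(y)=\mu\Pr(y\text{ is removed}\mid Q_t)=\frac{s\mu}{\mu+1}\Pr(y\text{ is removed}\mid Q_t,\ y\text{ competes}).$$
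A solution is *outer* if its position is at most $L$. Let $d_t^*$ be the least hazard of an outer member of $Q_t$, or $0$ if there is none.

Finally, let $\varphi(u)=u^2/(1+u)$. For a multiset $X$, put $\Lambda(X)=\sum_a\varphi(u_a)$, where $u_a$ is $s/\mu$ times the number of its members at position $a$. This quantity serves as a proxy for the expected number of duplicates. For $u\ge0$ and $c\ge1$,
$$0\le\varphi'\le1,\qquad0\le\varphi''\le2,\qquad u\varphi'(u)\le2\varphi(u),\qquad\varphi(cu)\le c^2\varphi(u).$$

### 4.1 Analysis of the Hazards

We track the following quantities:

- the number of members at each position, and $H$ of that number;
- the number of gap members and the number of non-inner members;
- $(\mu/s)\Lambda$;
- $H$ of the family size of each member of each $P_t$, $t\le T$.

Each such quantity $F$ increases by an amount in $[0,1]$ at a birth, and decreases by an amount in $[0,1]$ at a removal. Its *gain* $g_t$ is the expectation of $F(Q_t)-F(P_t)$ given the history up to $P_t$. Its *loss* $\ell_t$ is the expectation of $F(Q_t)-F(P_{t+1})$ given the history up to $Q_t$.

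Call a run *regular* if it has the following three properties up to time $T$.

**(R1)** For every tracked $F$, all $t\le t'$ and all $\eta\in\{1,1/2,\dots,1/n\}$,
$$\Big|F(P_{t'})-F(P_t)-\sum_{t\le i<t'}(g_i-\ell_i)\Big|\le\eta\sum_{t\le i<t'}(g_i+\ell_i)+\frac{2\lambda}\eta.$$

**(R2)** For all $t<t'$, every member of $Q_{t'-1}$ is within Hamming distance $6(t'-t)/\mu+\lambda$ of its ancestor in $P_t$.

**(R3)** If $0^n\in P_T$, then the average of $d_t^*$ over $t\in[t_4,T)$ is at most $0.42$.

**Lemma 6.** *From any initial population, a run is regular with probability at least $1-e^{-\lambda/2}$.*

**Proof.** By Lemma 4 and a union bound, (R1) fails with probability at most $poly(n)e^{-\lambda}$.

For (R2), give each solution the weight $e^h$, where $h$ is its distance from its ancestor in $P_t$. Mutation multiplies the weight by at most $e^{e-1}<6$ in expectation. The expected total weight of $Q_{t'-1}$ is therefore at most $\mu e^{6(t'-t)/\mu}$. By Markov's inequality and a union bound, (R2) fails with probability at most $poly(n)e^{-\lambda}$.

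For (R3), let $\Phi_t$ be the sum of $10^{-|x|_1}$ over those $x\in P_t$ whose entire line of descent from $P_{t_4}$, including $x$, is outer. Mutating an outer solution with $i$ ones multiplies its weight in expectation by
$$(1+9/n)^i(1-0.9/n)^{n-i}=e^{-0.9}+o(1)\le0.41.$$
Each outer solution is removed with probability at least $d^*_t/\mu$. Thus
$$\Phi_t\exp\Big(\sum_{t_4\le i<t}(d_i^*-0.41)/\mu\Big)$$
is a supermartingale with initial value at most $\mu$. At time $T$, it is at most $e^\lambda$ except with probability $\mu e^{-\lambda}$. If $0^n\in P_T$, then (R2) gives $\Phi_T\ge1$, so the average of $d_t^*$ is at most $0.41+\lambda^{-2}$.

The total failure probability is $poly(n)e^{-\lambda}\le e^{-\lambda/2}$. □

**Lemma 7.** *In a regular run, suppose that the family of a member of $P_t$ is present in $P_{t+\tau\mu}$, where $\tau\ge\lambda^2$ and $t+\tau\mu\le T$. Then the largest hazard in the family, averaged over these $\tau\mu$ generations, is at least $0.48$.*

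**Proof.** Let $\bar d$ be this average and $Z\ge1$ the current family size. The gain of $H(Z)$ is $Z/(\mu(Z+1))\ge1/(2\mu)$. Its loss is at most the largest hazard divided by $\mu$. By (R1) with $\eta=1/100$,
$$H(\mu)\ge0.495\tau-1.01\bar d\tau-200\lambda.$$
Hence $\bar d\ge0.49-o(1)$. □

**Lemma 8.** *Suppose that $Q_t$ has an outer member, and let $y\in Q_t$ be inner with position $a>L$. Let $S$ be a uniform $(s-1)$-subset of $Q_t\setminus\{y\}$. Define $\delta^-,\delta^+$ for $y$ in $S\cup\{y\}$ as in Lemma 1, taking both to be $0$ if $y$ is a duplicate. Then*
$$d_t(y)\le d_t^*+s\Pr(\delta^-\delta^+\le2La).$$

**Proof.** Let $x\in Q_t$ be outer, with position $b\le L$. Consider a set $S$ such that $y$ can be removed from $S\cup\{y\}$ and $\delta^-\delta^+>2La$. It suffices to show that $x\notin S$ and that $x$ is certainly removed from $S\cup\{x\}$. Indeed, such a set $S$ is then equally likely to be the set of opponents of $x$ and of $y$.

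By Lemma 1, $S$ has no gap solution, and all contributions in $S\cup\{y\}$ exceed $2La$. The same then holds in $S$. Let $a_1$ be the smallest position in $S$, and assume first that $x$ is Pareto optimal.

(1) $a_1<a$. The contribution at $a_1$ in $S\cup\{y\}$ is at most $a_1a$, so $a_1>2L$. Adding $x$ to $S$ at most halves the contribution at $a_1$ and leaves the others unchanged, so they all exceed $La$. The contribution of $x$ is $b(a_1-b)<La$.

(2) $a_1>a$. Here $a(a_1-a)>2La$, so $a_1>a+2L$. Hence $b(a_1-b)<a(a_1-a)$. Replacing $y$ by $x$ thus strictly lowers the least contribution and does not lower any other.

In both cases $S$ has no outer member, and $x$ is removed. If $x$ is a gap solution, the same bounds on $a_1$ show that every member of $S$ is inner or $1^n$. All of them dominate $x$, so again $x$ is removed. □

### 4.2 Analysis of the Population Distribution

In this subsection, $s>n^{1/5}$ and the run is regular. Put
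$$\Lambda_0=2(1-\varepsilon)\ln s,\qquad\theta=\frac{(2-\varepsilon)\ln s}{s^2}.$$
Since $s^2/\ln s$ is increasing, the assumption on $s$ gives
$$s^2/\Lambda_0\le(1-\varepsilon)n.\tag{1}$$
We will show that if $P_T$ covers the front, then no position holds much more than a fraction $\theta$ of the population after time $t_4$. The first lemma turns a negative drift into an upper bound.

**Lemma 9.** *Let $\mathcal A$ be a collection of sets of positions whose counts are tracked. Let $\xi\in(0,1/5]$ be a constant, $\vartheta\mu\ge\lambda^2$ and $t^*\ge0$. Suppose that for all $t\in[t^*,T)$, $U\ge\vartheta$ and $A\in\mathcal A$, the conditions*
$$\max_{A'\in\mathcal A}N_t(A')\le U\mu,\qquad N_t(A)\ge(1-\xi)U\mu\tag{2}$$
*imply that the count of $A$ satisfies $\ell_t\ge(1+\xi)g_t+2\xi U$. Then $N_t(A)\le(1+o(1))\vartheta\mu$ for all $A\in\mathcal A$ and $t\in[t^*+\lambda\mu,T]$.*

**Proof.** Let $U_t=\vartheta+2(1-\xi/\mu)^{t-t^*}$. As $e^{-\xi\lambda}=o(\vartheta)$, it suffices to show that $N_t(A)\le U_t\mu$ always holds.

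Suppose that this first fails at time $t''$, for the set $A$. Let $t'$ be minimal such that $N_t(A)\ge(1-\xi)U_t\mu$ throughout $[t',t'']$. Then $t'>t^*$ and $N_{t'}(A)\le(1-\xi)U_{t'}\mu+2$. By (R1) with a constant $\eta\le\xi/3$,
$$N_{t''}(A)-N_{t'}(A)\le-\xi\sum_{t'\le t<t''}U_t+O(\lambda)\le\mu(U_{t''}-U_{t'})+O(\lambda).$$
Thus $N_{t''}(A)\le U_{t''}\mu-\xi\vartheta\mu+O(\lambda)<U_{t''}\mu$, a contradiction. □

**Lemma 10.** *For $t\in[t_0,T)$, the multiset $Q_t$ has at most $2s^{-1/2}\mu$ non-inner members and at most $2s^{-5/4}\mu$ gap members. In particular, a gap solution competes with probability at most $2s^{-1/4}$.*

**Proof.** A non-inner parent has an inner offspring with at least some constant probability $\sigma=\sigma(k)>0$. An inner parent with $k-1+i$ ones has an offspring with fewer than $k$ ones with probability at most $\binom{k-1+i}in^{-i}\le k/n$. The same holds for zeros.

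First apply Lemma 9 to the set of non-inner positions, with $\vartheta=s^{-1/2}$, $\xi=\sigma/5$ and $t^*=0$. Under (2), $g_t\le(1-\sigma)U+2k/n$. If $i$ competitors are non-inner, one of them is removed with probability at least $(i-2)/s$. This is clear from Lemma 1 if a gap solution competes, and otherwise at least $i-2$ of them are duplicates. Hence $\ell_t\ge(1-\xi-o(1))U$, which suffices.

Next apply Lemma 9 to the set of gap positions, with $\vartheta=s^{-5/4}$, $\xi=1/5$ and $t^*=\lambda\mu$. By the first part, under (2) both $g_t$ and $U$ are $O(s^{-1/2})$. By Lemma 1(i),
$$\ell_t\ge1-e^{-sU/2}-(2s^{-1/2})^s=\Omega(s^{-1/4}),$$
which again suffices. □

For an inner position $a$, split the hazard of a member at $a$ as $\alpha_t(a)+\beta_t(a)$. The term $\alpha_t(a)$ accounts for its removal as a duplicate, and $\beta_t(a)$ for its other removals. Both are $0$ if $a$ is empty. A union bound gives
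$$\alpha_t(a)\le s^2N_t(a)/\mu.\tag{3}$$

**Lemma 11.** *If $\Lambda(Q_t)\ge\Lambda_0$, then the competitors include no duplicate with probability $O(s^{-0.9})$, and*
$$\sum_a\alpha_t(a)\le(1-\varepsilon+o(1))n,\qquad\sum_a\beta_t(a)\le ns^{-0.1}.$$

**Proof.** Let $S$ consist of $s-1$ independent uniform draws from $Q_t$, and let $W$ count the duplicates in $S$. Sampling without replacement, even with one member excluded, raises the probability of any ordered sample by a factor of at most $e^{O(s^2/\mu)}=1+o(1)$. We may therefore work with $S$.

Except with probability $e^{-\Omega(\sqrt s)}$, the sample $S$ can be coupled to contain a sample whose size is Poisson with mean $s-s^{3/4}$. In that sample, the counts at the positions are independent Poisson variables with means $v_a$, and $\Lambda':=\sum_a\varphi(v_a)\ge(1-o(1))\Lambda_0$. Let $W'$ count its duplicates.

Since $v-\ln(1+v)\ge\varphi(v)/2$, we have
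$$\Pr(W'=0)=\prod_a(1+v_a)e^{-v_a}\le e^{-\Lambda'/2}\le s^{-0.9}.$$
This proves the first claim.

For $z\in[0,1]$,
$$\mathbb E(1-z)^{W'}=\prod_a\big(e^{-zv_a}+zv_ae^{-v_a}\big)\le\exp\Big(-z\sum_av_a\big(1-e^{-(1-z)v_a}\big)\Big)\le e^{-z(1-z)\Lambda'}.$$
The left side decreases in $z$, and its integral over $[0,1]$ is $\mathbb E[1/(1+W')]$. Splitting the integral at $z=\Lambda_0^{-1/2}$ gives $\mathbb E[1/(1+W)]\le(1+o(1))/\Lambda_0$.

Against the opponents $S$, a solution is a duplicate at no more than $s$ positions. At each of them, it is removed with probability at most $1/(1+W)$. Hence $\sum_a\alpha_t(a)\le(1+o(1))s^2/\Lambda_0$, and (1) gives the second claim.

For the third claim, split the positions into $\lceil s^{5/4}\rceil$ intervals of length at most $w=2ns^{-5/4}$. A Poisson variable with mean $v$ is at most $2$ with probability $\exp(-\Omega(\min\{v,v^3\}))$. The intervals with mean at least $s^{-1/4}/8$ have total mean $\Omega(s)$. So, except with probability $e^{-\Omega(\sqrt s)}$, some interval contains three members of $S$.

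In that case, an inner solution that is not a duplicate can be removed only if $W=0$ and its contribution is at most $w^2$. Its position must then be within $w$ of $0$, $R$ or a position in $S$. There are $O(sw)$ such positions. Therefore
$$\sum_a\beta_t(a)=O\big(s\cdot sw\cdot s^{-0.9}\big)+sn\,e^{-\Omega(\sqrt s)}=O(ns^{-0.15}),$$
as required. □

Lemma 11 says that while $\Lambda\ge\Lambda_0$, there are too few removals to offset the growth at all positions. We now turn this into a contradiction.

**Lemma 12.** *If $P_T$ covers the Pareto front, then $\Lambda(P_t)\le\Lambda_0$ for some $t\in[t_0,t_3]$.*

**Proof.** Suppose not. Since $\Lambda(Q_t)\ge\Lambda(P_t)$, Lemma 11 applies throughout $[t_0,t_3]$. Call a position $a\in[\varepsilon n/4,(1-\varepsilon/4)n]$ *calm* if
$$\sum_{t_0\le t<t_3}\ \sum_{|b-a|\le L}\beta_t(b)/\mu\le1/10.$$
All but $O(L\lambda^4ns^{-0.1})=o(n)$ positions in this range are calm.

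Let $V$ be the set of positions within distance $L$ of a calm one, and let $N^\circ=\lfloor\mu/(10s^2)\rfloor\ge\lambda^4$. A position $b\in V$ is *established* from the first time $t\ge t_0$ at which $N_t(b)\ge N^\circ$.

*Step 1: established positions persist and spread.* Let $b,b'\in V$ be adjacent, and suppose that $N_t(b)<N^\circ$. We have $K(b,b)\ge1/3$ and $K(b',b)\ge\varepsilon/20$. Together with (3), this shows that the count at $b$ satisfies
$$\mu g_t\ge N_t(b)/3+\varepsilon N_t(b')/20,\qquad\mu\ell_t\le N_t(b)/10+N^\circ\beta_t(b).$$
Consider a subinterval of $[t_0,t_3)$ on which $N_t(b)<N^\circ$. By (R1) with $\eta=1/2$, the count at $b$ changes over it by at least
$$\frac\varepsilon{40\mu}\sum_tN_t(b')-0.15N^\circ-4\lambda.$$
Thus an established position keeps at least $N^\circ/2$ members until $t_3$. Moreover, up to time $t_3$, its neighbours in $V$ become established within $C\mu$ generations, where $C=\lceil100/\varepsilon\rceil$.

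*Step 2: most calm positions are established by time $t_2$.* Let $a$ be calm. Choose a member of $P_T$ at $a$, and let $p(t)$ be the position of its ancestor in $P_t$. By (R2), $|p(t)-a|\le7\lambda^4$, so all positions used below are within $L$ of $a$.

For $t\in[t_0,t_1]$, the family of this ancestor survives the next $\lambda^2\mu$ generations and stays within $7\lambda^2$ of $p(t)$. Some position in that range must be established by the end of this period. Otherwise, (3) and calmness would bound the average largest hazard in the family by $0.1+0.1\lambda^{-2}$, contrary to Lemma 7.

By Step 1, at time $t_2$ every position within $\lambda^2$ of some $p(t)$, $t\in[t_0,t_1]$, is established. So is every position within $\lambda^4/(2C)$ of $p(t_0)$. By (R2), $|p(t+1)-p(t)|\le\lambda^2$, so these positions form one interval. It has at least $\lambda^4/(2C)$ elements and contains $p(t_1)$, which is within $25\lambda^3$ of $a$.

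Consider the maximal intervals of positions established at $t_2$, and let $I$ be the union of those with at least $\lambda^4/(2C)$ elements. There are $O(n/\lambda^4)$ of them, and every calm position is within $25\lambda^3$ of $I$. Hence $|I|\ge(1-\varepsilon/2-o(1))n$.

*Step 3: the counts on $I$ grow too much.* For $b\in I$, put $r_b=\sum_{a\in I}K(b,a)$ and $c_b=\sum_{a\in I}K(a,b)$. Lemma 3 gives $c_b\le1+3/n$. Mutation flips one bit in expectation, so each interval of $I$ contributes at most $2$ to $\sum_{b\in I}(1-r_b)$. This sum is therefore $O(n/\lambda^4)$.

For $t\in[t_2,t_3)$, the inequality $z\ge1+\ln z$ gives
$$\sum_{a,b\in I}K(b,a)\frac{N_t(b)}{N_t(a)}\ge\sum_{b\in I}r_b+\sum_{b\in I}(r_b-c_b)\ln N_t(b)\ge|I|-o(n).$$
As $N_t(a)\ge N^\circ/2$ on $I$, the gains of the quantities $H(N_t(a))$, $a\in I$, sum to at least $(1-\varepsilon/2-o(1))n/\mu$. By Lemma 11, their losses sum to
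$$\sum_{a\in I}(\alpha_t(a)+\beta_t(a))/\mu\le(1-\varepsilon+o(1))n/\mu.$$
Apply (R1) on $[t_2,t_3]$ with $\eta=1/\lambda$, and sum over $a\in I$. We obtain
$$|I|H(\mu)\ge(\varepsilon/2-o(1))n\lambda^3-2\lambda^2|I|.$$
The left side is $O(n\ln n)$, a contradiction. □

**Lemma 13.** *If $P_T$ covers the Pareto front, then $\Lambda(P_t)\le\Lambda_0+1$ for all $t\in[t_3,T]$.*

**Proof.** We estimate the drift of $\Lambda$ in a generation $t\ge t_0$ with $\Lambda_0<\Lambda(P_t)\le\Lambda_0+1$. Put $u_a=sN_t(a)/\mu$ and $G=\sum_au_a\varphi'(u_a)=O(\ln n)$.

*Birth.* Let $v_a=\sum_bu_bK(b,a)$. Lemma 3 and Jensen's inequality give
$$\varphi(v_a)\le\chi^2\varphi(v_a/\chi)\le\chi\sum_bK(b,a)\varphi(u_b).$$
By convexity, $\sum_a(v_a-u_a)\varphi'(u_a)\le(\chi-1)\Lambda(P_t)$. As $\varphi''\le2$, the expected increase of $\Lambda$ is at most
$$\frac1\mu\Big(\sum_av_a\varphi'(u_a)+\frac{s^2}\mu\Big)\le\frac1\mu\Big(G+O\Big(\frac{\ln n}{\lambda^5}\Big)\Big).\tag{4}$$

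*Removal.* Condition on no gap solution competing. We claim that the probability that a given Pareto optimal member is removed as a duplicate is non-decreasing in the number of members at its position.

Compare two positions with $A\ge B\ge1$ members in $Q_t$. Fix the competitors at all other positions. Suppose that $w$ of them are duplicates, and that $q$ competitors remain to be drawn from the two positions. The case $q\le1$ is trivial, so let $q\ge2$.

Each of the $A+B$ members is equally likely to compete. Given that a particular one does, let $i$ count the competitors at the other of the two positions. The member is removed as a duplicate with probability
$$0\ \text{ if }i=q-1,\qquad\frac1{q+w-1}\ \text{ if }i=1<q-1,\qquad\frac1{q+w}\ \text{ otherwise}.$$
For members of the larger and the smaller class, respectively, the probabilities of $i=q-1$ are proportional to $\binom B{q-1}\le\binom A{q-1}$. For $q\ge3$, the probabilities of $i=1$ are proportional to $B\binom{A-1}{q-2}\ge A\binom{B-1}{q-2}$. The claim follows.

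Since $\varphi'$ is also increasing, Chebyshev's sum inequality applies. It shows that the mean of $\varphi'(s\rho_t(a))$ at the position of a removed duplicate is at least its mean over the Pareto optimal members of $Q_t$. By Lemma 10, the gap positions contribute only $O(s^{-1/2})$ to $G$, so the latter mean is at least $(G-O(s^{-1/2}))/s$.

By Lemmas 10 and 11, with probability $1-O(s^{-1/4})$ a duplicate competes and no gap solution does. A removal at $a$ lowers $\Lambda$ by at least $(s/\mu)\varphi'(s\rho_t(a))-(s/\mu)^2$. Thus the expected decrease of $\Lambda$ is at least
$$\frac1\mu\Big(G-O\Big(\frac{\ln n}{\lambda^5}\Big)\Big).\tag{5}$$

Now apply (R1) with $\eta=\lambda^{-5}$ to any consecutive sequence of such generations. By (4) and (5), $\Lambda$ increases by at most $O((\ln n)/\lambda)+2\lambda^6s/\mu=o(1)$. A single generation changes $\Lambda$ by at most $s/\mu=o(1)$. Hence, once $\Lambda\le\Lambda_0$ after $t_0$, it cannot exceed $\Lambda_0+1$ by time $T$. Lemma 12 completes the proof. □

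**Lemma 14.** *If $P_T$ covers the Pareto front, then $\rho_t(a)\le(1+o(1))\theta$ for all positions $a$ and all $t\in[t_4,T)$.*

**Proof.** We apply Lemma 9 to the collection of single positions, with $\vartheta=\theta$, $\xi=\varepsilon/16$ and $t^*=t_3$. Assume (2) for a position $a$. By Lemma 3, its gain is at most $\chi U$. Since $(1-\xi)^2(1+\varepsilon/2)>1+4\xi$, it suffices to show that each member $y$ at $a$ satisfies
$$d_t(y)\ge(1-o(1))(1-\xi)(1+\varepsilon/2).\tag{6}$$

If $y$ is a gap solution, Lemmas 1 and 10 give $d_t(y)\ge(1-o(1))s$.

Otherwise, condition on $y$ competing. Put $u_b=s\rho_t(b)$ and $u=u_a$. Let $Y$ count the other competitors at $a$, and let $W$ count the duplicates at other positions. Then
$$\Pr(Y\ge1)\ge(1-o(1))\frac u{1+u},\qquad\mathbb EY\le u,$$
$$\mathbb EW\le\sum_b\min\{u_b,u_b^2\}\le\min\{2,1+\max_bu_b\}\,\Lambda(Q_t).$$
Given $Y$, the remaining competitors form a uniform sample of size $s-1-Y$ from the other positions. Conditioning on $Y\ge1$ therefore increases neither $\mathbb EW$ nor the probability that a gap solution competes.

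If $Y\ge1$ and no gap solution competes, then $y$ is removed with probability $1/(1+Y+W)$. Jensen's inequality and Lemma 10 give
$$d_t(y)\ge(1-o(1))\frac{su}{(1+u)(2+u+\mathbb EW)}.$$

By Lemma 13, $\Lambda(Q_t)\le\Lambda_0+2$, and so $u=O(\ln s)$. If $sU\ge1/\ln s$, the last bound is $\Omega(s/\ln^2s)$. Otherwise $\max_bu_b=o(1)$, and the bound is at least $(1-o(1))(1-\xi)s^2\theta/\Lambda_0$. As $s^2\theta/\Lambda_0\ge1+\varepsilon/2$, inequality (6) holds in both cases. □

### 4.3 Derivation of the Lower Bound

**Proof of Theorem 3.** We show that $P_T$ does not cover the front in a regular run. Suppose that it does. By (R2), the ancestor of $0^n$ is outer throughout $[t_4,T)$, so Lemma 8 applies in these generations.

We will choose inner positions $a_1,\dots,a_J$. For each $j$, take a member of $P_T$ at $a_j$ and consider the family of its ancestor in $P_{t_4}$. By (R2), this family stays within $L$ of $a_j$. Let $d_{t,j}$ be its largest hazard in generation $t$. We claim that the positions can be chosen so that
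$$\frac1J\sum_{j=1}^Jd_{t,j}\le(1+o(1))d_t^*+o(1)\qquad\text{for all }t\in[t_4,T).\tag{7}$$
Averaging (7) over $t$, Lemma 7 and (R3) then give the contradiction $0.48\le0.42+o(1)$. We prove (7) in two cases.

*Case 1: $s\le n^{1/5}$.* Choose $J=\lfloor n^{0.45}\rfloor$ positions in $[n/4,3n/4]$ that are at least $n^{0.54}$ apart. For a member of family $j$, the event $\delta^-\delta^+\le2La$ in Lemma 8 requires an opponent within $n^{0.53}$ of $a_j$. Thus
$$d_{t,j}\le d_t^*+s^2\rho_t\big([a_j-n^{0.53},a_j+n^{0.53}]\big).$$
These intervals are disjoint, so the last term averages to at most $2s^2/J=o(1)$. This proves (7).

*Case 2: $s>n^{1/5}$.* Let $D=\lfloor s/\lambda^7\rfloor$, and choose $J=\lfloor D/(20L)\rfloor=\Theta(s/\lambda^{12})$ positions in $[D,2D]$ that are $20L$ apart. Put $m_t=\rho_t([D/2,3D])$. There are $O(LD\ln n)$ pairs of positive integers with product at most $5LD$, and
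$$s^3\theta^2LD\ln n=O(\ln^3n/\lambda^2)=o(1).\tag{8}$$

We first bound $d_{t,j}$. For a member of family $j$, the event in Lemma 8 implies $\delta^-\delta^+\le5LD$. If $\min\{\delta^-,\delta^+\}\le8L$, then an opponent lies within $9L$ of $a_j$. Otherwise both distances are at most $5D/8$, so both are distances to opponents. By Lemma 14, this second possibility has probability $O(s^2\theta^2LD\ln n)$. Using (8) and the disjointness of the intervals $[a_j-9L,a_j+9L]$, we obtain
$$\frac1J\sum_jd_{t,j}\le d_t^*+\frac{s^2m_t}J+o(1)=d_t^*+O(s\lambda^{12}m_t)+o(1).\tag{9}$$

Next we bound $d_t^*$ from below. Let $x$ be an outer competitor, and suppose that its opponents satisfy three conditions:

- (a) one of them has a position in $[D/2,3D]$;
- (b) the other $s-2$ have distinct positions in $(4LD,R-4LD)$;
- (c) no three of the latter have positions $b-i<b<b+i'$ with $ii'\le3LD$.

Then $x$ is removed. This follows from Lemma 1(i) if $x$ is a gap solution. Otherwise its contribution is less than $3LD$, while every opponent has contribution at least $3LD$.

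Such opponents are distinct members of $Q_t\setminus\{x\}$. The probability of (a)–(c) is therefore at least its value for independent uniform draws from $Q_t$.

Let $p_i$ be the probability that $i$ independent draws have distinct positions. By Lemma 14, $p_{i+1}\ge(1-(1+o(1))i\theta)p_i$. Hence $p_{s-5}\le(1+o(1))p_{s-2}$, and
$$p_{s-2}\ge e^{-(1+o(1))s^2\theta/2}=s^{-1+\varepsilon/2-o(1)}.$$
By a union bound and (8), $s-2$ draws satisfy (b) and (c) with probability at least
$$p_{s-2}-O(s\theta LD)\,p_{s-3}-O(s^3\theta^2LD\ln n)\,p_{s-5}=(1-o(1))p_{s-2}.$$
There are $s-1$ mutually exclusive choices for the draw in (a). Thus
$$d_t^*\ge(1-o(1))s^2m_t\,p_{s-2}\ge s^{1+\varepsilon/3}m_t.$$
Since $\lambda^{12}=o(s^{\varepsilon/3})$, inequality (9) gives (7).

By Lemma 6, $P_T$ therefore covers the front with probability at most $e^{-\lambda/2}$, whatever $P_0$ is. The Markov property extends this bound to every $t\ge T$.

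With random initialization, all members of $P_0$ have at least $n/4$ ones, except with probability $\mu e^{-n/8}$. In that case, (R2) excludes $0^n$ from the population before time $T$. A union bound over the remaining times $t\le e^{\lambda/4}$ completes the proof. □

Comparing Theorems 2 and 3, for constant $k$ and $n\ln^{11}n\le\mu=poly(n)$, an arbitrarily small relative change of $s$ around $\sqrt{n\ln n}$ separates an expected running time of $O(\mu n^k)$ from a superpolynomial one. For $\mu\ge n^{1+\Omega(1)}$, the latter is $\exp(n^{\Omega(1)})$. Thus no polynomial increase of the population compensates for a competition that is too small. Since the first part of Theorem 3 allows any initial population, the algorithm below the threshold also fails to hold the Pareto front when it is given the whole front at the start.

## 5 Conclusion

We have determined how many solutions must compete in the stochastic population update of SMS-EMOA. With a polylogarithmic overhead in population size, about $\sqrt{M\ln M}$ competitors preserve progress for polynomially many generations on any problem of width $M$, whereas earlier guarantees needed $M+1$. On OneJumpZeroJump with constant gap size, this number is sharp up to a factor of $1\pm o(1)$.

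The results are asymptotic, and we have not examined experimentally how large $n$ must be for the transition to appear. The upper bounds hold for every reference point strictly below the objective vectors and for every tie-breaking rule. The lower bound uses the reference point $(-1,-1)$ and uniform tie-breaking, and it concerns coverage by the population itself. It remains open whether fewer competitors suffice if the two boundary solutions of each competition are always protected, and whether NSGA-II has a similar threshold.
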